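\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inpr}[2]{\langle}{\rangle}{{#1},{#2}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Order}{\mathrm{O}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\keywords{optimization, ordinary differential equations, lower bounds, stiffness, parallel algorithms}

\title[Essential time of ODEs is parallel depth]{Essential time of ordinary differential equations in optimization is parallel depth}
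\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ordinary differential equation (ODE) for optimization can be made arbitrarily fast by rescaling time. Ushiyama, Sato and Matsuo proposed to fix the time scale through the stiffness of the equation. How fast can an ODE be in this essential time, and can an algorithm always attain its rate? We answer both questions for nonlinear, non-autonomous ODEs with any number of auxiliary variables. A bound on the spectral radius of the Jacobian turns out to impose no limit, so we bound the Jacobian in a norm that varies at a bounded rate. The optimal dimension-free rates are then $\Theta(1/t^2)$ for smooth convex functions and $\exp(-\Theta(t\sqrt{\mu/L}))$ for strongly convex ones. We further show that, up to a logarithmic factor, essential time is the number of rounds of parallel gradient evaluations. Essential rates are thus attained by parallel algorithms, whereas a sequential algorithm may need exponentially many evaluations.
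\end{abstract}
\maketitle

\section{Introduction}
Methods for the problem $\min_{x\in\RR^d}f(x)$ are often designed and analyzed through ordinary differential equations (ODEs). The best known example is the model
\begin{equation}\label{su}
 \ddot x+\frac3t\dot x+\nabla f(x)=0
\end{equation}
of Nesterov's method, for which $f(x(t))-f^\star=\Order(1/t^2)$ when $f$ is convex~\cite{Su}. Nesterov's method is optimal among all gradient-based algorithms in high dimension~\cite{Nem92,Nesterov}. One would like to say that \eqref{su} is likewise optimal among all ODEs.

Such a statement requires a unit of time, since a change of the time variable produces any rate~\cite{Wibisono}. Ushiyama--Sato--Matsuo~\cite{USM} took the unit from numerical stability. They choose the time scale in which the Jacobian of the vector field has spectral radius $\Theta(1)$, and call the rate in this scale the \emph{essential convergence rate}. They proved that an explicit scheme which respects a fixed stability domain advances only $\Order(k)$ units of this time in $k$ steps.

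This compares different time scales of one ODE, and it leaves two questions open. The first is how fast the best ODE is. Muehlebach--Jordan~\cite{MJ} bounded the asymptotic linear rate of autonomous ODEs by linearizing them at a nondegenerate minimizer. Their argument does not cover time-dependent systems or the convex case, and the absence of lower bounds is noted in the recent sequel~\cite{USM2}. The second question is whether an essential rate is attainable, that is, whether one unit of essential time can be realized with $\Order(1)$ gradient evaluations.

In this paper we settle both questions for a general class of nonlinear ODEs. We first observe that the spectral radius alone allows every rate (Proposition~\ref{nolimit}), and we strengthen the normalization accordingly. Then we prove that no normalized ODE improves on \eqref{su} by more than a constant factor, and we prove the corresponding bound for strongly convex functions (Theorem~\ref{lower}). Finally we identify what essential time measures. Up to a logarithmic factor, it is the number of \emph{rounds of parallel} gradient evaluations, with simulations in both directions that preserve every guarantee robust to small gradient errors (Theorem~\ref{equiv}). So the answer to the second question is positive for parallel algorithms. For sequential algorithms it is negative, and the gap can be exponential (Section~\ref{examples}).

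Several earlier ideas enter the proofs. Lower bounds for parallel convex optimization go back to Nemirovski~\cite{Nem94}; see also~\cite{BS,BJLLS,DG}. Our hard function is Nesterov's chain~\cite{Nesterov}, with flattened links as in~\cite{WS} and a radial wall as in~\cite{DG}. An ODE evaluates the gradient at a continuum of adaptively chosen points, so we cannot count queries. We use a finite propagation speed instead, in the spirit of Lieb--Robinson~\cite{LR}. Parallel integration by Picard iteration is classical~\cite{LRS} and is also used in sampling~\cite{ShenLee}. Our iteration acts on the objective function, which lets us assume bounds only along solutions. Continuous and discrete time have been compared for quantum queries in~\cite{CGMSY}, and the length of a trajectory was related to computational cost in~\cite{BGP}.

\section{Preliminary: uniform stability}
For $-1\le\mu\le1/2$ we consider the convex set of functions
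\[
 \cF_\mu=\{\,f\in C^2(\RR^d)\mid \mu I\preceq\nabla^2f\preceq I,\ \norm{\nabla f(0)}\le1\,\}.
\]
The initial point is $0$, and rates are stated for functions having a minimizer $x^\star$ with $\norm{x^\star}\le1$. For a smoothness constant $L$ and an initial distance $R$, we pass to $f(x_0+Rx)/(LR^2)$. Then $\mu$ is the inverse condition number, and all errors below are multiplied by $LR^2$. The symbol $\norm{\cdot}$ is the Euclidean norm, and $C,c$ denote positive absolute constants.

An ODE in this paper is a system
\begin{equation}\label{ode}
 \dot y=g(y,t,\nabla f(x)),\qquad x=Py,\qquad y(0)=y_0,
\end{equation}
where $y\in\RR^{d'}$, the matrix $P$ extracts the first $d$ components, and $Py_0=0$. We assume that $g(y,t,u)$ and its first derivatives in $y$ and $u$ are continuous. The data $d'$, $g$ and $y_0$ may depend on $d$, $\mu$ and the final time $T$, but not on $f$. We assume neither linearity nor rotation invariance, and $x$ may leave the span of the past gradients. Hessian-driven damping is included by taking $\dot x+b\nabla f(x)$ as an auxiliary variable. The Jacobian of \eqref{ode} is
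\[
 J(H)=\partial_yg+(\partial_ug)HP\qquad\text{with } H=\nabla^2f(x).
\]

The next proposition shows that no lower bound can follow from the eigenvalues of $J$ alone.

\begin{prop}\label{nolimit}
For every positive decreasing function $\beta$ there is an ODE whose Jacobian has spectral radius $1$ for all $y$, $t$ and $f$, and which satisfies $f(x(t))-f^\star\le\beta(t)$ for all $t\ge1$ and all $f\in\cF_0$ with $\norm{x^\star}\le1$.
\end{prop}

\begin{proof}
Consider $\dot x=b(t)v$, $\dot v=-a(t)\nabla f(x)$, $\dot w=-w$ with zero initial values. Let $a$ and $b$ consist of alternating nonnegative bumps with disjoint supports, starting with one of $a$. The $(x,v)$-block of the Jacobian has square zero, so the spectral radius is $1$. For $k\ge0$, give the $k$th bumps of $a$ and $b$ the integrals $k+1$ and $1/((k+1)(k+2))$. The ODE then performs the heavy-ball method of~\cite{GFJ},
\[
 v_{k+1}=v_k-(k+1)\nabla f(x_k),\qquad x_{k+1}=x_k+\frac{v_{k+1}}{(k+1)(k+2)}.
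\]
Put $\Delta_k=f(x_k)-f^\star$ and $z_k=x_k+k(x_k-x_{k-1})$, so that $z_{k+1}=z_k-\nabla f(x_k)$. We have $\inpr{\nabla f(x_k)}{x_k-x^\star}\ge\Delta_k+\norm{\nabla f(x_k)}^2/2$ and $\inpr{\nabla f(x_k)}{x_k-x_{k-1}}\ge\Delta_k-\Delta_{k-1}$. Therefore
\[
 \norm{z_{k+1}-x^\star}^2+2(k+1)\Delta_k\le\norm{z_k-x^\star}^2+2k\Delta_{k-1},
\]
and $\Delta_k\le1/(2k+2)$. The solution moves along the segments $[x_k,x_{k+1}]$, where the same bound holds by convexity. It remains to place more than $1/\beta(j+1)$ pairs of bumps in $[j-1,j]$ for each integer $j\ge1$.
\end{proof}

The spectral radius of a matrix is the infimum of its operator norms. In the example each Jacobian is bounded in its own norm, but these norms alternate arbitrarily fast. We exclude this by asking for a common norm that changes at a bounded rate. For later use we also allow errors in the gradient.

\begin{dfn}\label{proper}
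Let $\delta\ge0$. A \emph{$\delta$-solution} for $f$ is a solution of $\dot y=g(y,t,u(t))$, $y(0)=y_0$, where $u$ is piecewise continuous and $\norm{u(t)-\nabla f(x(t))}\le\delta$. The ODE is \emph{uniformly proper} on $\cF_\mu$ up to time $T$, with \emph{tolerance} $\delta$, if no $\delta$-solution for any $f\in\cF_\mu$ blows up in $[0,T]$, and there are norms $|\cdot|_t$ on $\RR^{d'}$ with the following properties.
\begin{enumerate}
\item $|\xi|_t\le\re^{|t-s|}|\xi|_s$ for all $\xi$ and all $s,t\in[0,T]$.
\item At every point $(y(t),t,u(t))$ of such a $\delta$-solution, and for every symmetric $H$ with $\mu I\preceq H\preceq I$, the operator norm of $J(H)$ in $|\cdot|_t$ is at most $1$.
\end{enumerate}
If no tolerance is mentioned, we mean $\delta=0$.
\end{dfn}

\begin{rem}
Suppose that these conditions hold with a continuous function $\varrho(t)>0$ in place of the bound $1$, and with $|\int_s^t\varrho|$ in place of $|t-s|$. Then the ODE becomes uniformly proper in the time variable $\int_0^t\varrho$, which we call its \emph{essential time}. Thus the definition is a choice of time scale, as in~\cite{USM}. For example, the proper representative $\dot x=2(z-x)/t$, $\dot z=-2t\nabla f(x)$ found there has $\varrho=4$ for $t\ge1$ in the norm $\norm{x}+\norm{z}/t$. If the Jacobians form a bounded set, a time-independent norm exists for every $\varrho$ above their joint spectral radius~\cite{RS}.
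\end{rem}

We use Definition~\ref{proper} only through the next lemma, in which the norms and the auxiliary variables no longer appear.

\begin{lem}\label{response}
Let the ODE be uniformly proper on $\cF_\mu$ up to time $T$ with tolerance $\delta$. Let $f_\theta\in\cF_\mu$, with $\theta$ in a compact interval, and suppose that $\nabla f_\theta(x)$ is $C^1$ in $(x,\theta)$. Suppose that one path on $[0,t_0]$ is a $\delta$-solution for every $f_\theta$, and let $y_\theta$ be its continuation by \eqref{ode} with $f=f_\theta$. Then $x_\theta=Py_\theta$ satisfies
\begin{equation}\label{resp}
 \norm{\partial_\theta x_\theta(t)}\le8\int_{t_0}^t\re^{3(t-s)}\,\norm{(\partial_\theta\nabla f_\theta)(x_\theta(s))}\dd s\qquad(t_0\le t\le T).
\end{equation}
\end{lem}

\begin{proof}
Write $B(s)=\partial_ug$ along $y_\theta$, and put
\[
 b(s)=\max_{\norm{w}=1}|B(s)w|_s,\qquad p(s)=\max_{|\xi|_s=1}\norm{P\xi}.
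\]
We first show that $b(s)p(s)\le8$. For a unit vector $w$, apply (2) to $H=\mu I$ and to $H=\mu I+(1-\mu)ww^\top$, and subtract. Since $1-\mu\ge1/2$, we get
\begin{equation}\label{rankone}
 |B(s)w|_s\,|\inpr{w}{P\xi}|\le4|\xi|_s\qquad\text{for all }\xi.
\end{equation}
Let the first maximum be attained at $w_1$. Applying a norming functional of $B(s)w_1$ shows that $|B(s)w|_s\ge b(s)|\inpr{w_1}{w}|$ for all $w$. Let the second maximum be attained at $\xi$, and write $P\xi=p(s)w_2$. We may assume $\inpr{w_1}{w_2}\ge0$. The unit bisector $w$ of $w_1$ and $w_2$ has inner product at least $1/\sqrt2$ with both, so \eqref{rankone} gives $b(s)p(s)/2\le4$.

Let $\Phi(t,s)$ be the transition matrix of the variational equation along $y_\theta$. By (1) and (2), the upper right derivative of $t\mapsto|\Phi(t,s)\xi|_t$ is at most twice its value. Hence $|\Phi(t,s)\xi|_t\le\re^{2(t-s)}|\xi|_s$. Also $p(t)\le\re^{t-s}p(s)$ by (1). Inserting these bounds into
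\[
 \partial_\theta x_\theta(t)=\int_{t_0}^tP\Phi(t,s)B(s)(\partial_\theta\nabla f_\theta)(x_\theta(s))\dd s
\]
proves \eqref{resp}.
\end{proof}

On an interval $[t_0,t_1]$ we measure curves by the weighted norm
\[
 \norm{\xi}_*=\max_{t_0\le t\le t_1}\re^{-51(t-t_0)}\norm{\xi(t)}.
\]
In this norm the integral operator with kernel $8\re^{3(t-s)}$ has norm at most $8/48=1/6$.

\section{Optimal essential convergence rate}
We now determine how fast a uniformly proper ODE can be.

\begin{thm}\label{lower}
There is an absolute constant $C$ such that the following holds for every $T\ge1$.
\begin{enumerate}
\item[(a)] Let $0<\mu\le10^{-7}$ and $d\ge C\mu^{-1}T^2\re^{C\sqrt\mu\,T}$. If an ODE is uniformly proper on $\cF_\mu$ up to time $T$, there is $f\in\cF_\mu$ with $\norm{x^\star}\le1$ and
\[
 f(x(T))-f^\star\ge\frac{\mu}{128}\,\re^{-C\sqrt\mu\,T}.
\]
\item[(b)] Let $d\ge CT^4$. If an ODE is uniformly proper on $\cF_0$ up to time $T$, there is $f\in\cF_0$ with $\norm{x^\star}\le1$ and
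\[
 f(x(T))-f^\star\ge\frac1{CT^2}.
\]
\end{enumerate}
The same bounds hold in expectation if the ODE is drawn at random.
\end{thm}

Both bounds are matched by classical ODEs (Section~\ref{examples}). The constants do not depend on the number of auxiliary variables or on the norms in Definition~\ref{proper}. Nothing is assumed about the size of $g$, so $x(t)$ may sweep through an arbitrarily fine grid in unit time.

The idea of the proof is to switch on the links of a chain one at a time. Before its two directions are introduced, the trajectory almost never activates the $k$th link. This link can therefore act only through the disturbance caused by the preceding one. Lemma~\ref{response} makes the disturbances decay geometrically in $k$, while they grow at most like $\re^{51t}$ in time. So only $\Order(T)$ links matter at time $T$.

\begin{proof}
Part (b) follows from (a) with $\mu=10^{-7}/T^2$, because $\cF_\mu\subset\cF_0$. To prove (a), let $N$ be a positive integer, to be fixed at the end, and put
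\[
 n=2N,\qquad\nu=8000\mu,\qquad\sigma=\re^{-n\sqrt\nu},\qquad\gamma=\frac{\sigma}{12}\sqrt{\nu/n}.
\]

\emph{The functions.} Let $w_1,\dots,w_n$ be a uniformly random orthonormal family in $\RR^d$. Write $z_i=\inpr{w_i}{x}$ for $i\ge1$, and $z_0=1/(2\sqrt n)$. Take an even $C^2$ function $\psi$ with $0\le\psi''\le1$, with $\psi=0$ on $[-\gamma,\gamma]$, and with $\psi''=1$ outside $[-2\gamma,2\gamma]$. Then
\begin{equation}\label{psi}
 |\psi'(s)|\le(|s|-\gamma)_+,\qquad|\psi'(s)-s|\le2\gamma,\qquad0\le\psi(s)\le|s\psi'(s)|.
\end{equation}
For $1\le k\le n$ and $\theta\in[k-1,k]$ define
\[
 h_\theta(x)=\sum_{i=1}^{k-1}\psi(z_{i-1}-z_i)+(\theta-k+1)\,\psi(z_{k-1}-z_k).
\]
The linear part $D$ of the map $x\mapsto(z_{i-1}-z_i)_{i=1}^n$ has norm at most $2$. Hence
\[
 0\preceq\nabla^2h_\theta\preceq4I,\qquad0\le h_\theta(x)\le1+4\norm{x}^2,\qquad\norm{\nabla h_\theta(x)}\le1+4\norm{x}.
\]
Take a smooth function $m$ with $0\le m''\le1$, with $m(s)=0$ for $s\le-1$, and with $m(s)=s$ for $s\ge1$. Put $V(x)=8\norm{x}^2-33$ and
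\[
 F_\theta=V+m(h_\theta-V),\qquad f_\theta(x)=\frac\mu2\norm{x}^2+\frac{F_\theta(x)}{8000}.
\]
Then $F_\theta=h_\theta$ for $\norm{x}\le2$, and $F_\theta=V$ for $\norm{x}\ge3$. For $\norm{x}\le3$ we have $\norm{\nabla h_\theta-\nabla V}\le61$. Consequently
\[
 \nabla^2F_\theta=(1-m')\nabla^2V+m'\nabla^2h_\theta+m''(\nabla h_\theta-\nabla V)(\nabla h_\theta-\nabla V)^\top
\]
lies between $0$ and $(16+61^2)I$, and $f_\theta\in\cF_\mu$ for every $\theta$.

For $\theta\in[k-1,k]$ we have $\partial_\theta F_\theta=m'(h_\theta-V)\,\psi(z_{k-1}-z_k)$. This vanishes for $\norm{x}\ge3$. For $\norm{x}\le3$ we have $|z_{k-1}-z_k|\le5$, so by \eqref{psi} its gradient has norm at most $(\sqrt2+5\cdot61)|\psi'(z_{k-1}-z_k)|$. Let $\Pi$ be the projection onto the ball of radius $3$. We obtain $\norm{\partial_\theta\nabla f_\theta}\le1$ for $k=1$, and
\begin{equation}\label{force}
 \norm{\partial_\theta\nabla f_\theta(x)}\le\frac1{25}\bigl(|\inpr{w_{k-1}-w_k}{\Pi x}|-\gamma\bigr)_+\qquad(k\ge2,\ x\in\RR^d).
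\end{equation}

\emph{Propagation.} Let $x_\theta$ be the trajectory for $f_\theta$. We use $\norm{\cdot}_*$ on $[0,T]$, and set
\[
 Z_k=\max_{k-1\le\theta\le k}\norm{x_\theta-x_{k-1}}_*,\qquad
 r_k(s)=\bigl(|\inpr{w_{k-1}-w_k}{\Pi x_{k-2}(s)}|-\gamma\bigr)_+ .
\]
Lemma~\ref{response} with $t_0=0$ gives $Z_1\le1$. Let $k\ge2$ and $\theta\in[k-1,k]$. At $x=x_\theta(s)$ the right-hand side of \eqref{force} is at most
\[
 \frac1{25}\bigl(r_k(s)+\sqrt2\,\norm{x_\theta(s)-x_{k-2}(s)}\bigr),
\]
and $\norm{x_\theta-x_{k-2}}_*\le Z_k+Z_{k-1}$. Integrating \eqref{resp} in $\theta$, we get
\[
 Z_k\le\frac{\sqrt2}{150}(Z_k+Z_{k-1})+\frac8{25}\int_0^Tr_k(s)\dd s.
\]
In particular,
\begin{equation}\label{rec}
 Z_k\le\frac12Z_{k-1}+\int_0^Tr_k(s)\dd s.
\end{equation}

The trajectory $x_{k-2}$ depends only on $w_1,\dots,w_{k-2}$. Given these vectors, $(w_{k-1}-w_k)/\sqrt2$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. A coordinate of a uniform unit vector in $\RR^j$ exceeds $\varepsilon$ in absolute value with probability at most $2\re^{-j\varepsilon^2/2}$ (cf.~\cite[Lemma~2.2]{Ball}). Since $\norm{\Pi x}\le3$ and $r_k\le5$, it follows that
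\[
 \EE\,r_k(s)\le10\,\varepsilon_d,\qquad\text{where }\varepsilon_d=\re^{-(d-n)\gamma^2/36}.
\]
By \eqref{rec}, $\EE Z_k\le2^{1-k}+20T\varepsilon_d$. Summing over $N<k\le n$ yields
\begin{equation}\label{close}
 \EE\norm{x_n(T)-x_N(T)}\le\re^{51T}\bigl(2^{1-N}+20NT\varepsilon_d\bigr).
\end{equation}

\emph{The minimizer.} The quadratic function $\frac12\sum_{i=1}^n(z_{i-1}-z_i)^2+\frac\nu2\norm{x}^2$ is minimized at $\bar x=\sum_i\bar z_iw_i$, where
\[
 \bar z_i=z_0\,\frac{\cosh((n+\frac12-i)\omega)}{\cosh((n+\frac12)\omega)},\qquad\cosh\omega=1+\frac\nu2,\quad\omega>0.
\]
Indeed, these numbers satisfy $\bar z_{i-1}+\bar z_{i+1}=(2+\nu)\bar z_i$ and $\bar z_{n+1}=\bar z_n$. As $\omega\le\sqrt\nu$, we have $\sigma z_0\le\bar z_i\le z_0$. Thus $\norm{\bar x}\le1/2$, and the unit vector $\bar w=N^{-1/2}\sum_{i>N}w_i$ satisfies $\inpr{\bar w}{\bar x}\ge\sigma/3$.

Let $x^\star$ minimize $h_n+\frac\nu2\norm{\cdot}^2$. Subtracting the two optimality conditions and using \eqref{psi}, we get $(D^\top D+\nu I)(x^\star-\bar x)=D^\top e$ for some $e$ with $\norm{e}\le2\gamma\sqrt n$. The matrix $(D^\top D+\nu I)^{-1}D^\top$ has norm at most $1/(2\sqrt\nu)$, so $\norm{x^\star-\bar x}\le\sigma/12$. Hence
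\[
 \norm{x^\star}\le1,\qquad\inpr{\bar w}{x^\star}\ge\sigma/4.
\]
Since $F_n=h_n$ near $x^\star$, this point is also the minimizer of $f_n$.

\emph{Conclusion.} Given $w_1,\dots,w_N$, the point $x_N(T)$ is fixed and $\bar w$ has mean zero. Thus $\EE\inpr{\bar w}{\Pi x_N(T)}=0$, and \eqref{close} gives
\begin{equation}\label{final}
 \EE\norm{\Pi x_n(T)-x^\star}\ge\frac\sigma4-\re^{51T}\bigl(2^{1-N}+20NT\varepsilon_d\bigr).
\end{equation}
Now take $N=\lceil100T\rceil$. Since $\sqrt\nu\le0.03$, we have
\[
 \re^{51T}2^{1-N}/\sigma\le2\re^{51T-0.63N}\le1/16.
\]
Moreover, $20NT\re^{51T}\varepsilon_d\le\sigma/16$ as soon as $(d-n)\gamma^2$ exceeds a suitable absolute multiple of $T$. The assumption on $d$ ensures this, because $\gamma^2=\sigma^2\nu/(144n)$. Therefore $\EE\norm{x_n(T)-x^\star}\ge\sigma/8$. Strong convexity and Jensen's inequality give
\[
 \EE\bigl[f_n(x_n(T))-f_n^\star\bigr]\ge\mu\sigma^2/128,
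\]
and $\sigma^2\ge\re^{-C\sqrt\mu\,T}$. The law of $f_n$ does not depend on the ODE, so the statement for random ODEs follows as well.
\end{proof}

\section{Essential time and parallel depth}
Theorem~\ref{lower} suggests that one unit of essential time is worth about one gradient evaluation. We show in this section that, for general problems, it is worth one \emph{round} of evaluations. As usual in oracle complexity, computation between the evaluations is not counted.

\begin{dfn}
A \emph{parallel algorithm} with \emph{depth} $N$, \emph{work} $W\ge N$ and \emph{tolerance} $\delta$ proceeds in $N$ rounds. In each round it chooses a batch of points as a function of the earlier answers. For each point $q$ of the batch it receives an arbitrary vector within distance $\delta$ of $\nabla f(q)$. Finally it outputs a point. It queries at most $W$ points in total, and these points and the output have norm at most $W$.
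\end{dfn}

\begin{thm}\label{equiv}
There is an absolute constant $C$ such that the following holds for $0<\delta\le1$.
\begin{enumerate}
\item[(a)] Let an ODE be uniformly proper on $\cF_\mu$ up to time $T$ with tolerance $\delta$. Let $\cP\subset\cF_\mu$, and suppose that the curve $x$ has length at most $\ell$ for every $\delta$-solution for every $f\in\cP$. Put $\Lambda=\log(3+T+\ell+1/\delta)$. Then there is a parallel algorithm with
\[
 \text{depth}\le C(T+\Lambda),\qquad\text{work}\le\re^{C\Lambda},\qquad\text{tolerance}\ge\re^{-C\Lambda},
\]
whose output on any $f\in\cP$ is the endpoint $x(T)$ of a $\delta$-solution for $f$.
\item[(b)] Let a parallel algorithm have depth $N\ge1$, work $W$ and tolerance $\delta$. Let $0<\kappa<1$, and put $\Lambda=\log(3dW/(\delta\kappa))$. Then there is a random ODE, uniformly proper on $\cF_{-1}$, with
\[
 \text{time }T\le CN\Lambda,\qquad\text{length}\le\re^{C\Lambda},\qquad\text{tolerance }\delta'\ge\re^{-C\Lambda},
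\]
such that for each $f\in\cF_{-1}$, with probability at least $1-\kappa$, the endpoint of every $\delta'$-solution is a possible output of the algorithm on $f$.

If the queries and the output are $C^1$ functions of the answers, with derivatives of norm at most $M$ for some $M\ge1$, then the ODE can be taken deterministic, with $\delta'=\delta$ and $T\le CN\log(2WM)$.
\end{enumerate}
\end{thm}

Let us explain the content of the theorem first. No performance criterion appears in it. Any guarantee on the output that survives small gradient errors passes from one side to the other, whether it concerns function values, gradients or distances, and whether or not $f$ is convex. Time corresponds to depth. The length of the trajectory and the tolerance together correspond, polynomially, to work and precision. When these quantities and $d$ are polynomially bounded, essential time and depth agree up to one logarithm. In particular, (a) turns lower bounds on depth, such as those in~\cite{BJLLS,DG,ZHTS}, into lower bounds for ODEs of suitably bounded length and inverse tolerance.

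\begin{proof}
(a) The algorithm guesses an objective function, computes its trajectory, evaluates the true gradient along this trajectory in one round, and corrects the guess.

Let its tolerance be $\eta=\delta\re^{-51\Lambda}/10$. Call a function in $\cP$ \emph{consistent} if its gradient is within $\eta$ of every answer received so far. The true objective is always consistent, and the set of consistent functions can only shrink. Divide $[0,T]$ into $\lceil T/\Lambda\rceil$ blocks of length at most $\Lambda$. We construct a path block by block, keeping the following property:
\begin{equation}\label{inv}
 \text{the path so far is a $\delta$-solution for every consistent function.}
\end{equation}
At the end we output its endpoint.

Consider a block $[t_0,t_1]$. For $k=0,1,\dots$, choose a consistent function $f_k$, and continue the path over the block by \eqref{ode} with $f=f_k$. This needs no query. Call the resulting curve $x_k$. In round $k$, query an $\eta$-net of $x_k([t_0,t_1])$, for which $\ell/\eta+1$ points suffice. Suppose that $f'$ and $f''$ are both consistent after round $k$. Then $\nabla f'-\nabla f''$ is $2$-Lipschitz and has norm at most $2\eta$ on the net. Hence
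\begin{equation}\label{agree}
 \norm{\nabla f'(x)-\nabla f''(x)}\le4\eta+2\norm{x-x_k(s)}\qquad(x\in\RR^d,\ t_0\le s\le t_1).
\end{equation}

Put $E_k=\norm{x_{k+1}-x_k}_*$, so that $E_0\le2\ell$. For $k\ge1$, consider the functions $(1-\theta)f_k+\theta f_{k+1}\in\cF_\mu$ with $0\le\theta\le1$. By \eqref{inv}, the path on $[0,t_0]$ is a $\delta$-solution for all of them. Let $\hat x_\theta$ be their continuations, and let $Z=\max_\theta\norm{\hat x_\theta-x_k}_*$. Both $f_k$ and $f_{k+1}$ are consistent after round $k-1$. So Lemma~\ref{response} and \eqref{agree} give
\[
 Z\le\frac16\bigl(4\eta+2Z+2E_{k-1}\bigr).
\]
Thus $E_k\le Z\le\eta+E_{k-1}/2$, and therefore $E_k\le2\eta+2^{1-k}\ell$.

Choose a positive integer $K=\Order(\Lambda)$ with $2^{2-K}\ell\le\eta$. Stop after round $K-1$, and extend the path by the continuation for $f_K$. For every consistent $f'$, \eqref{agree} gives
\[
 \norm{\nabla f_K(x_K(s))-\nabla f'(x_K(s))}\le4\eta+2\re^{51\Lambda}E_{K-1}\le10\,\re^{51\Lambda}\eta=\delta .
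\]
So \eqref{inv} is preserved. The depth is $K\lceil T/\Lambda\rceil=\Order(T+\Lambda)$. Each round has at most $\ell/\eta+1$ queries, and all points have norm at most $\ell$. This proves (a).

(b) The ODE visits all points of a batch in unit time and stores a weak copy of each answer. It then amplifies the copies until they can steer $x$ through a weak coupling.

Pad every batch to $W$ points. Write $a_i\in\RR^{dW}$ for the answers in round $i$, and $q_{ij}(a_1,\dots,a_{i-1})$ for the $j$th query of that round. We first treat the $C^1$ case. The state is $(x,z_1,\dots,z_N)$ with $z_i=(z_{ij})_{j=1}^W\in\RR^{dW}$, and it starts at zero. Put $S=64W^2M$. Round $i$ consists of two phases.

The first phase has length $1$ and is divided into $W$ equal slots. In slot $j$ we set
\[
 \dot x=\dot\varphi(t)\,q_{ij}\Bigl(\frac{8W}Sz_1,\dots,\frac{8W}Sz_{i-1}\Bigr),\qquad\dot z_{ij}=\chi(t)\,u,
\]
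and keep the other variables constant. Here $\varphi$ is smooth, is supported inside the slot, rises to $1$, equals $1$ on the middle third, and returns to $0$, with $|\dot\varphi|\le4W$. The smooth function $\chi$ is supported in the middle third, with $0\le\chi\le1/2$ and $\int\chi=1/(8W)$.

The second phase has length $2\log S$. In it we set $\dot z_i=\lambda(t)z_i$ and keep the other variables constant. Here $\lambda$ is smooth and supported inside the phase, with $0\le\lambda\le1$ and $\int\lambda=\log S$. After round $N$, one more unit of time moves $x$ to the output in the same way as to a query point.

In the first phase, the derivative of $\dot x$ with respect to $z$ has Euclidean norm at most $4W\cdot M\cdot8W/S=1/2$. The only other nonzero block of $J(H)$ is $\chi H$, of norm at most $1/2$. The last unit of time is similar, and in the second phase $J(H)$ has norm at most $1$. So the ODE is uniformly proper in the Euclidean norm.

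Along a $\delta$-solution, $x$ rests exactly at the query point while $\chi\ne0$. Hence, after the second phase, $(8W/S)z_{ij}$ is an average of vectors within $\delta$ of the gradient at that point, and is an admissible answer. The ODE therefore performs an admissible run of the algorithm. It takes time $N(1+2\log S)+1$, and $x$ has length at most $(2NW+1)W$.

It remains to reduce a general algorithm to the $C^1$ case. Put $h=\delta/\sqrt d$ and $\delta'=\kappa h/(4NdW)$. Draw independent uniform shifts $s_i\in[0,h)^{dW}$, and round $a_i$ to the nearest point of $s_i+h\mathbb Z^{dW}$ before using it. The queries and the output are now constant on cubes and bounded by $W$. Convolve them with a product of smooth one-dimensional probability densities supported in $[-\delta',\delta']$. This gives a smooth algorithm with
\[
 M=\Order\bigl(W\sqrt{NdW}/\delta'\bigr)=\re^{\Order(\Lambda)}.
\]

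Fix $f$, and consider the run of the original algorithm in which exact gradients are rounded as above. This run is admissible, since rounding moves each answer by at most $\delta/2$. Its queries in round $i$ are independent of $s_i$. So each coordinate of each exact gradient lies within $2\delta'$ of a cube boundary with probability $4\delta'/h$. With probability at least $1-\kappa$ this happens for none of the $NdW$ coordinates. In that event, by induction on $i$, the smooth algorithm makes the same queries and gives the same output, for all answers with errors at most $\delta'$. Applying the $C^1$ case with tolerance $\delta'$ completes the proof.
\end{proof}

\begin{rem}
The factor $\Lambda$ in (b) cannot be removed. Fix $N\ge8$ and $0<\zeta\le1/N$. Repeat the proof of Theorem~\ref{lower} up to \eqref{final} with this $N$, with $\mu=10^{-7}/N^2$, and with $\zeta f_\theta\in\cF_0$ in place of $f_\theta$. The bound on $Z_1$ and the right-hand side of \eqref{rec} are multiplied by $\zeta$, so $2^{1-N}$ in \eqref{final} becomes $2^{1-N}\zeta^N$. Here $\sigma>0.94$. For $d=\lceil CN^4\log(1/\zeta)\rceil$ we conclude that
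\[
 \EE\norm{\Pi x(T)-x^\star}\ge1/5\qquad\text{whenever } T\le\frac N{102}\log(1/\zeta).
\]
On the other hand, $k$ steps of Nesterov's method with gradient errors at most $1/k^2$ leave an error of at most $18/(k+1)^2$~\cite[Proposition~2]{SLB}. Applied to the answers divided by $\zeta$, this method comes within $1/10$ of $x^\star$ with depth $\Order(N)$, work $N^{\Order(1)}$ and tolerance $c\zeta/N^2$. For $\kappa=1/100$ it has $\Lambda=\Order(\log(1/\zeta))$. An ODE simulating it has $\EE\norm{\Pi x(T)-x^\star}\le1/10+4\kappa<1/5$, and therefore needs $T\ge cN\Lambda$.
\end{rem}

\section{Illustrating examples}\label{examples}
We first confirm that Theorem~\ref{lower} is sharp. Consider
\begin{equation}\label{inertial}
 \dot x=\frac v2,\qquad\dot v=-a(t)v-\frac12\nabla f(x),\qquad x(0)=v(0)=0 .
\end{equation}
If $0\le a(t)\le1/2$, its Jacobian has Euclidean norm at most $1$, so it is uniformly proper. The choice $a(t)=3/(t+6)$ gives \eqref{su} after an affine change of time. The function
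\[
 \frac{(t+6)^2}4\bigl(f(x)-f^\star\bigr)+2\norm[\Big]{x-x^\star+\frac{t+6}2\dot x}^2
\]
is nonincreasing for convex $f$~\cite{Su}, and hence $f(x(t))-f^\star\le26/(t+6)^2$. For $0<\mu\le1/4$ and $a(t)=\sqrt\mu$, the function
\[
 \frac14\bigl(f(x)-f^\star\bigr)+\frac12\norm[\Big]{\dot x+\frac{\sqrt\mu}2(x-x^\star)}^2
\]
decays at least like $\re^{-\sqrt\mu\,t/2}$ on $\cF_\mu$ (cf.~\cite{Wilson}), and hence $f(x(t))-f^\star\le\re^{-\sqrt\mu\,t/2}$. Thus the optimal dimension-free essential rates are $\Theta(1/t^2)$ and $\exp(-\Theta(\sqrt\mu\,t))$. Higher order, nonlinear feedback and time-dependent coefficients can improve only the constants.

Next we show that an essential rate need not be attainable sequentially. Consider the quadratic functions $f(x)=\frac12\inpr{x}{Ax}+\inpr bx$ with $0\preceq A\preceq I$ and $\norm{x^\star}\le1$. Every deterministic method that evaluates $k$ gradients, where $1\le k\le cd$, has error at least $c/k^2$ on one of them~\cite{Nem92}. In contrast, a single round at $0$ and the $d$ coordinate vectors reveals $(A,b)$. For $0<\varepsilon\le1/2$, the point $-(A+\varepsilon I)^{-1}b$ has error at most $\varepsilon/2$. This point is bounded by $1/\varepsilon$ and is an $\Order(\varepsilon^{-2})$-Lipschitz function of $(A,b)$ on the convex set $\{0\preceq A\preceq I,\ \norm b\le1\}$. We compose it with the projection onto this set and mollify at a sufficiently small scale. The result is a smooth algorithm with error at most $\varepsilon$ for exact answers, and with $W$ and $M$ polynomial in $d/\varepsilon$. By Theorem~\ref{equiv}(b), a deterministic uniformly proper ODE has error at most $\varepsilon$ on all these quadratics at time
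\[
 T=\Order\bigl(\log(d/\varepsilon)\bigr).
\]
For $\varepsilon=d^{-3}$ and large $d$, a deterministic method with the same guarantee needs more than $cd=\re^{\Omega(T)}$ gradient evaluations. This applies to every deterministic numerical scheme based on gradient evaluations, whatever its stability domain.

The phenomenon is not restricted to quadratics. In~\cite{USM} the rates $1/t^p$ of~\cite{Wibisono} with $p>2$ were shown to be an effect of time rescaling, and Theorem~\ref{lower} excludes them on $\cF_0$ in high dimension. They do become essential rates, up to logarithms, for smoother functions. Fix an integer $p\ge3$, and suppose that $f\in\cF_0\cap C^{p+1}$ has $\norm{x^\star}\le1$ and $\norm{\nabla^{p+1}f}\le1$. Let $0<r\le1$.

At a point $x$ of the unit ball, query $x+h\alpha$ for all multi-indices $\alpha$ with $|\alpha|\le p-1$, in one round. Polynomial interpolation recovers the Taylor polynomial of $\nabla f$ of degree $p-1$, within distance $1$ of $x$, with error $\Order_p(d^p(h+\delta h^{1-p}))$. For suitable $h$ and $\delta$ of size $(r/2d)^{\Order_p(1)}$, integration along rays then gives $f-f(x)$ with error at most $2r^{p+1}$ within distance $r$ of $x$. Let $x^+$ minimize this model over the points of the unit ball within distance $r$ of $x$. Comparison with $x+\frac r2(x^\star-x)$ gives
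\[
 f(x^+)-f^\star\le\Bigl(1-\frac r2\Bigr)\bigl(f(x)-f^\star\bigr)+4r^{p+1}.
\]
With $r=(\varepsilon/16)^{1/p}$, the error is at most $\varepsilon$ after $\lceil(2/r)\log(1/\varepsilon)\rceil$ rounds. By Theorem~\ref{equiv}(b), a random uniformly proper ODE reaches this error, with probability at least $0.99$, at time
\[
 T=\Order_p\bigl(\varepsilon^{-1/p}\log^2(d/\varepsilon)\bigr),
\]
although it uses only gradients. The class contains the quadratics above. So for $d=\lceil1/\varepsilon\rceil$, a deterministic sequential method still needs $\Omega(\varepsilon^{-1/2})$ evaluations.

Finally, Theorem~\ref{lower} needs some condition on the dimension. One may query an $\varepsilon$-net of the unit ball in one round and output the point with the smallest answer. By Theorem~\ref{equiv}(b), this gives a random ODE with error $\Order(\varepsilon)$ on $\cF_0$ at time $\Order(d\log(1/\varepsilon))$. Hence the barrier $1/t^2$ holds for $t\le cd^{1/4}$ and is broken once $t$ exceeds a multiple of $d\log d$. We have not located the transition, nor determined the best constants in Theorem~\ref{lower}. We also do not know whether the randomness in Theorem~\ref{equiv}(b) can always be avoided at the same cost when the task is convex minimization.

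\end{document}
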